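\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Direct Proof of the MSE Formula in Mismatched Low-Rank Symmetric Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A statistician observes a finite-rank spherical signal in Gaussian noise and computes the posterior mean with the wrong rank, signal powers and signal-to-noise ratio (SNR). Niu et al.\ found the limiting mean-square error (MSE) by differentiating a free energy, which they evaluate with the Guionnet--Husson theorem on spherical integrals. We give a short proof that uses no free energy, no large deviation principle and no asymptotics of spherical integrals. We write a posterior sample in the eigenbasis of the observation and delete its rows and columns one at a time. Each deletion caps the largest eigenvalue at an explicit level, and the lost trace gives one eigenvalue of the estimator. The argument covers all parameter values and also shows that the estimator is asymptotically a rescaled PCA.
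\end{abstract}

\section{Introduction}
Estimating a low-rank symmetric matrix from a noisy copy is the basic model of principal component analysis (PCA). When the prior and the SNR are known, the limiting error of the posterior mean is well understood \cite{LM}. The mismatched problem, in which they are misspecified, was solved for rank-one Gaussian signals in \cite{PM} and studied for rotationally invariant noise in \cite{BHMS}. Both works rely on the rank-one spherical integral \cite{GM}.

Niu, Liu, Fu, Fan, Deng and Huang \cite{Niu} allow any finite true and assumed ranks. They express the MSE through two derivatives of a free energy, evaluate its limit (adding auxiliary spikes when there are too few outliers), and differentiate that limit. The hard step is imported from Guionnet and Husson \cite{GH}. It is proved there by large deviations for Dirichlet weights, an induction on the rank with a variational problem at each stage, and an approximation by discrete spectra. The later treatment in \cite{HK} uses the finite-rank result to solve its own variational problem. We know of no earlier proof of the MSE formula that avoids these asymptotics.

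The posterior itself has been described in special cases. With one component and no signal it is the spherical spin glass of \cite{KTJ}, whose overlap is analyzed in \cite{LS} using rigidity and level repulsion. Closest to our description is the work of Yun and Dudeja \cite[Thm.~1]{YD}. They obtain the overlaps of a sample with the top eigenvectors from spherical integrals, when the assumed powers are equal and a gap of order one follows the $k$th eigenvalue. The general MSE formula requires unequal powers and vanishing gaps. Our contributions are as follows.
\begin{itemize}
\item We prove the main theorem of \cite{Niu} from two elementary lemmas. One shows that the top eigenvalue gaps are much larger than $1/n$. The other is a one-dimensional estimate for the effect of deleting a row and a column. The only asymptotic inputs are standard facts on the eigenvalues of the observation, on which \cite{Niu} also relies.
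\item The same proof identifies the estimator itself, up to a vanishing error in Frobenius norm.
\end{itemize}
The tools behind the lemmas are classical. The gap bound comes from the second-order calculation that gives the drift of Dyson's Brownian motion \cite{Dyson}. The spectrum of a minor has the Dixon--Anderson density \cite{Anderson}, \cite[Ch.~4]{Forrester}, and exponentially tilted chains of such minors are studied in \cite{PX}.

\smallskip\noindent\textit{Notation.} We write $x_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Limits of random variables are in probability unless stated otherwise.

\section{Problem Set-up}
The observation is
\[
Y=\sqrt{\frac{\lambda_*}{n}}\sum_{i=1}^r\alpha_i s_is_i^\top+W\in\RR^{n\times n}.
\]
Here $(s_1,\dots,s_r)$ is a uniformly random family of orthogonal vectors of length $\sqrt n$. The noise $W$ is an independent GOE matrix, with variance $1$ off the diagonal and $2$ on it. The statistician assumes rank $k$, powers $\beta_1,\dots,\beta_k$ and SNR $\lambda$. With $\mathrm dX$ the uniform law on orthogonal families $(x_1,\dots,x_k)$ of vectors of length $\sqrt n$, the posterior is
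\[
P_{\rm mis}(\mathrm dX\mid Y)\propto\exp\Big(-\frac14\Big\|\sqrt{\frac\lambda n}\sum_{i=1}^k\beta_ix_ix_i^\top-Y\Big\|_F^2\Big)\,\mathrm dX .
\]
The estimator $M_{\rm mis}(Y)$ is the posterior mean of $\sum_i\beta_ix_ix_i^\top$, and its error is
\[
\mathrm{MSE}_n^{\rm Sph}=\frac1{n^2}\,\EE\Big\|\sum_{i=1}^r\alpha_is_is_i^\top-M_{\rm mis}(Y)\Big\|_F^2 .
\]

We work with the normalized matrices
\[
P=\frac{\sqrt{\lambda_*}}n\sum_{i=1}^r\alpha_is_is_i^\top,\qquad G=\frac W{\sqrt n},\qquad A=\frac Y{\sqrt n}=P+G .
\]
Almost surely $A$ has simple eigenvalues $\gamma_1>\dots>\gamma_n$. Let $u_1,\dots,u_n$ be corresponding unit eigenvectors. Finally, put
\[
a_j=\sqrt{\lambda_*}\,\alpha_j,\qquad b_j=\sqrt\lambda\,\beta_j,\qquad h_j=\frac1{\max\{a_j,1\}},
\]
with $a_j=0$ for $j>r$ and $b_j=0$ for $j>k$.

\section{Main result}
The hypotheses and the three ranks are those of \cite{Niu}.

\begin{assumption}[Low Rank]\label{as:1}
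The ranks $r,k$, the powers, and the SNRs $\lambda_*,\lambda>0$ do not depend on $n$.
\end{assumption}
\begin{assumption}[Decreasing Power]\label{as:2}
$\alpha_1\ge\dots\ge\alpha_r>0$ and $\beta_1\ge\dots\ge\beta_k>0$. In particular, $h_1\le h_2\le\cdots$.
\end{assumption}
\begin{definition}[Effective, Inference and Overfitting Ranks]
\[
d=\#\{j:a_j>1\},\qquad c=\#\{j\le k\wedge d:a_jb_j>1\},\qquad e=d+\#\{j>d:b_j>1\}.
\]
\end{definition}
\begin{remark}
The definition of $c$ in \cite{Niu} says ``less than $\min\{k,d\}$''. The proof and the examples there allow equality, as we do.
\end{remark}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:1} and \ref{as:2},
\begin{equation}\label{eq:mse}
\lim_{n\to\infty}\mathrm{MSE}_n^{\rm Sph}=\sum_{i=1}^c g^{\rm Sph}(\alpha_i,\beta_i,\lambda_*,\lambda)+\sum_{i=d+1}^e\Big(\beta_i-\frac1{\sqrt\lambda}\Big)^2+\sum_{i=1}^r\alpha_i^2,
\end{equation}
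where empty sums are zero and
\[
g^{\rm Sph}(\alpha,\beta,\lambda_*,\lambda)=\beta(\beta-2\alpha)+\frac{2\beta}\alpha\Big(\frac1{\lambda_*}-\frac1{\sqrt{\lambda_*\lambda}}\Big)+2\sqrt{\frac{\lambda_*}\lambda}\Big(\frac1{\lambda_*}-\frac1{\alpha^2\lambda_*^2}\Big)+\frac1{\alpha^2\lambda_*\lambda}.
\]
Moreover, with $\mu_j=(\beta_j-h_j/\sqrt\lambda)_+$,
\begin{equation}\label{eq:pca}
\Big\|\frac1nM_{\rm mis}(Y)-\sum_{j=1}^k\mu_ju_ju_j^\top\Big\|_F\to0 .
\end{equation}
\end{theorem}

Formula \eqref{eq:mse} is the main theorem of \cite{Niu} (Theorem 8 there). We deduce it from \eqref{eq:pca}, which gives each rank a meaning in terms of the estimator.
\begin{itemize}
\item Among the leading eigenvectors, $u_1,\dots,u_d$ are the ones correlated with the signal.
\item Of these, $u_1,\dots,u_c$ receive a positive weight. They produce the first sum in \eqref{eq:mse}.
\item The uninformative eigenvectors $u_{d+1},\dots,u_e$ also receive a positive weight. Their squared weights form the second sum.
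\end{itemize}
Repeated powers and threshold values of the parameters need no separate treatment.

\section{Analysis}
We state the two lemmas and then derive Theorem \ref{thm:main}. The lemmas are proved in the appendices.

\subsection{Spectrum of the observation}
Let $\theta(a)=a+1/a$ for $a\ge1$ and $\theta(a)=2$ for $a\le1$. This function is continuously differentiable, and
\[
\theta(a_j)=1/h_j+h_j,\qquad a_j\theta'(a_j)=1/h_j-h_j .
\]
The Stieltjes transform of the semicircle law on $[-2,2]$ is $H(x)=\frac12(x-\sqrt{x^2-4})$ for $x\ge2$, so $H(\theta(a_j))=h_j$. We use the following standard facts.

\begin{theorem}[{\cite[Thm.~2.1.1]{AGZ}, \cite[Sec.~4.4]{Vershynin}, \cite[Thm.~2.1]{BGN}}]\label{thm:known}
The empirical spectral distribution of $G$, and hence of its finite-rank perturbation $A$, converges weakly in probability to the semicircle law. Also $\sup_n\EE\|G\|^2<\infty$. For any fixed $a_1\ge\dots\ge a_r>0$ and each fixed $j\ge1$, we have $\gamma_j\to\theta(a_j)$.
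\end{theorem}

\begin{lemma}[Overlaps and gaps]\label{lem:gap}
For each fixed $j\ge1$,
\[
u_j^\top Pu_j\to\frac1{h_j}-h_j,\qquad \frac1n\sum_{l>j}\frac1{\gamma_j-\gamma_l}\to h_j,\qquad \frac1{n(\gamma_j-\gamma_{j+1})}\to0 .
\]
\end{lemma}
\begin{proof}
All three limits come from the convexity of $\gamma_1+\dots+\gamma_j$ as a function of $A$. See Appendix \ref{app:gap}.
\end{proof}

\subsection{Deleting one row and column}
Let $N>k+1$, let $v=(v_1\ge\dots\ge v_k\ge0)$, and set $v_{k+1}=0$. For $t=(t_1>\dots>t_N)$, let $\nu(v,t)$ be the law of
\[
Q=O\diag(v_1,\dots,v_k,0,\dots,0)\,O^\top\in\RR^{N\times N},
\]
where $O$ has density proportional to $\exp(\frac12\sum_it_iQ_{ii})$ with respect to Haar measure on the orthogonal group.

Our posterior has this form. For $Q=\frac1n\sum_ib_ix_ix_i^\top$, its exponent is $-\frac n4\|Q-A\|_F^2=\frac n2\Tr(AQ)+\text{const}$. Hence, given $Y$ and in the basis $u_1,\dots,u_n$,
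\begin{equation}\label{eq:post}
Q\sim\nu\big(b,(n\gamma_1,\dots,n\gamma_n)\big),\qquad \frac1nM_{\rm mis}(Y)=\frac1{\sqrt\lambda}\,\EE[Q\mid Y].
\end{equation}

For $h>0$, let $\Phi_h(v)$ be obtained from $v$ by \emph{replacing its largest entry $v_1$ with $v_1\wedge h$} and sorting again. Equivalently, $\Phi_h(v)_l$ is the point of $[v_{l+1},v_l]$ nearest to $h$. The map is continuous in $(h,v)$.

\begin{lemma}[Deletion]\label{lem:del}
Let $Q\sim\nu(v,t)$, and let $B>0$ satisfy $v_1\le B$. Let $Q'$ be $Q$ without its first row and column. Let $y=(y_1\ge\dots\ge y_k)$ be the $k$ largest eigenvalues of $Q'$; the others vanish. Put
\[
h=\sum_{i=2}^N\frac1{t_1-t_i},\qquad \eta=\frac1{t_1-t_2}.
\]
\begin{enumerate}
\item[(i)] Given $y$, the matrix $Q'$ has law $\nu(y,(t_2,\dots,t_N))$.
\item[(ii)] For $l\le k$ and $\epsilon\ge(k+1)\eta$,
\[
\PP\big(|y_l-\Phi_h(v)_l|>3\epsilon\big)\le2\pi\,(B/\epsilon)^k\exp\Big(-\frac{\epsilon^2}{2B\eta}\Big).
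\]
\end{enumerate}
\end{lemma}
\begin{proof}
Interlacing confines $y_l$ to $[v_{l+1},v_l]$. There its conditional density is, up to a factor that does not involve $t$ or $N$, that of a squared Gaussian norm sharply peaked near $h$. See Appendix \ref{app:del}.
\end{proof}

\subsection{Asymptotics of the estimator and MSE}
\begin{proof}[Proof of Theorem \ref{thm:main}]
We first prove \eqref{eq:pca}. Every subsequence has a further subsequence along which the limits of Lemma \ref{lem:gap} hold almost surely for $j\le k+1$. We may therefore fix the observations, assume these limits, and work under the posterior \eqref{eq:post}. Changing the sign of a basis vector preserves that law, so $\EE[Q\mid Y]=\diag(m_1,\dots,m_n)$ for some $m_j\ge0$.

\emph{The first $k+1$ entries.} Let $Q^{(j)}$ be $Q$ without its first $j$ rows and columns. Let $y^{(j)}$ list its $k$ largest eigenvalues, so that $y^{(0)}=b$. By Lemma \ref{lem:del}(i) and induction, the law of $Q^{(j-1)}$ given $y^{(j-1)}$ is $\nu(y^{(j-1)},(n\gamma_j,\dots,n\gamma_n))$. For this law, Lemma \ref{lem:gap} says that $h\to h_j$ and $\eta\to0$. The bound of Lemma \ref{lem:del}(ii), with $B=b_1$, is uniform in $v$. Hence
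\[
y^{(j)}\to\Phi_{h_j}\circ\dots\circ\Phi_{h_1}(b),\qquad j\le k+1 .
\]

The $j$th map in this composition replaces $b_j$ with $b_j\wedge h_j$. Indeed, by induction the entries before that step are $b_i\wedge h_i\le h_j$ for $i<j$, and $b_i\le b_j$ for $j\le i\le k$. If $b_j>h_j$, then $b_j$ is the largest entry and becomes $h_j$. Otherwise no entry exceeds $h_j$ and nothing changes. It follows that
\[
Q_{jj}=\Tr Q^{(j-1)}-\Tr Q^{(j)}\to(b_j-h_j)_+ .
\]
Since $0\le Q_{jj}\le b_1$, we get $m_j\to(b_j-h_j)_+$ for $j\le k+1$. In particular $m_{k+1}\to0$.

\emph{The remaining entries.} For $i<j$, exchanging coordinates $i$ and $j$ preserves Haar measure. Of two matrices related by this exchange, the one with $Q_{ii}\ge Q_{jj}$ has at least as much weight, because $\gamma_i>\gamma_j$. Hence $m_i\ge m_j$, and
\[
\sum_{j>k}m_j^2\le m_{k+1}\sum_jm_j=m_{k+1}\sum_{i\le k}b_i\to0 .
\]
This proves \eqref{eq:pca}.

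\emph{The error.} The loss $\|P/\sqrt{\lambda_*}-M_{\rm mis}/n\|_F^2$ is bounded by a constant. We expand it using \eqref{eq:pca} and the first limit of Lemma \ref{lem:gap}. Bounded convergence gives
\[
\lim_{n\to\infty}\mathrm{MSE}_n^{\rm Sph}=\sum_{i=1}^r\alpha_i^2+\sum_{j=1}^k\Big[\mu_j^2-\frac{2\mu_j}{\sqrt{\lambda_*}}\Big(\frac1{h_j}-h_j\Big)\Big].
\]
For $j>d$ we have $h_j=1$. The bracket is then $(\beta_j-1/\sqrt\lambda)_+^2$, which vanishes unless $j\le e$. For $j\le d$ we have $h_j=1/a_j$, so $\mu_j>0$ exactly when $j\le c$. In that case the bracket is
\[
\Big(\beta_j-\frac1{\alpha_j\sqrt{\lambda_*\lambda}}\Big)^2-2\Big(\beta_j-\frac1{\alpha_j\sqrt{\lambda_*\lambda}}\Big)\Big(\alpha_j-\frac1{\lambda_*\alpha_j}\Big)=g^{\rm Sph}(\alpha_j,\beta_j,\lambda_*,\lambda).
\]
This is \eqref{eq:mse}.
\end{proof}

\section{Conclusion and further work}
The mismatched posterior mean asymptotically puts weight $(\beta_j-h_j/\sqrt\lambda)_+$ on the $j$th eigenvector of the observation, and the MSE formula follows by expanding a square. The true law of the data enters only through Lemma \ref{lem:gap}, so extending the result to another noise model reduces to proving the analogous three limits. We have not treated the Gaussian-prior variant, stated separately in \cite{Niu}, in which the eigenvalues of $Q$ are also random.

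\appendices
\section{Overlaps and gaps}\label{app:gap}
\begin{proof}[Proof of Lemma \ref{lem:gap}]
Fix $j$ and let $\Pi=\sum_{i\le j}u_iu_i^\top$. Let $f$ denote the sum of the $j$ largest eigenvalues of a symmetric matrix. By Ky Fan's maximum principle, $f$ is convex and Lipschitz. Since $A$ has simple spectrum, second-order perturbation theory gives, for symmetric $T$ and $\tau\to0$,
\begin{equation}\label{eq:pert}
f(A+\tau T)=f(A)+\tau\Tr(\Pi T)+\tau^2\sum_{i\le j<l}\frac{(u_i^\top Tu_l)^2}{\gamma_i-\gamma_l}+o(\tau^2).
\end{equation}

\emph{Overlaps.} For $0<\tau<1$, convexity places $\Tr(\Pi P)$ between the two quotients $(f(A\pm\tau P)-f(A))/(\pm\tau)$. Theorem \ref{thm:known} gives $f(A\pm\tau P)\to\sum_{i\le j}\theta((1\pm\tau)a_i)$. Letting $n\to\infty$ and then $\tau\to0$, we obtain
\[
\Tr(\Pi P)\to\sum_{i\le j}a_i\theta'(a_i)=\sum_{i\le j}(1/h_i-h_i).
\]
Subtracting the same statement for $j-1$ proves the first limit. We also get $\Tr(\Pi G)=f(A)-\Tr(\Pi P)\to2\sum_{i\le j}h_i$. This convergence holds in mean too, because $|\Tr(\Pi G)|\le j\|G\|$ is bounded in $L^2$.

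\emph{Gaps.} Fix $n$ and let $\tilde G$ be a copy of $G$ independent of $(P,G)$. Then $A+\tau\tilde G$ has the law of $P+\sqrt{1+\tau^2}\,G$, and $\EE\Tr(\Pi\tilde G)=0$. Therefore
\[
\EE\,\frac{f(A+\tau\tilde G)-f(A)-\tau\Tr(\Pi\tilde G)}{\tau^2}=\EE\,\frac{f\big(A+(\sqrt{1+\tau^2}-1)G\big)-f(A)}{\tau^2}.
\]
The integrand on the left is nonnegative by convexity. Let $\tau\to0$, using Fatou's lemma on the left and dominated convergence on the right. Since $\EE[(u_i^\top\tilde Gu_l)^2\mid A]=1/n$ for $i\ne l$, expansion \eqref{eq:pert} yields
\begin{equation}\label{eq:stein}
\EE\,\frac1n\sum_{i\le j<l}\frac1{\gamma_i-\gamma_l}\le\frac12\,\EE\Tr(\Pi G)\xrightarrow[n\to\infty]{}\sum_{i\le j}h_i .
\end{equation}

The semicircle law already accounts for the whole right-hand side, which leaves nothing for very small gaps. To make this precise, put $R_i(\epsilon)=\frac1n\sum_{l>j}(\gamma_i-\gamma_l+\epsilon)^{-1}$ for $i\le j$. For $\epsilon>0$ it is bounded by $1/\epsilon$, and it tends to $H(\theta(a_i)+\epsilon)$ by Theorem \ref{thm:known}. So \eqref{eq:stein} gives
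\[
\limsup_{n\to\infty}\sum_{i\le j}\EE\big[R_i(0)-R_i(\epsilon)\big]\le\omega(\epsilon):=\sum_{i\le j}\big[h_i-H(\theta(a_i)+\epsilon)\big].
\]
All terms on both sides are nonnegative, and $\omega(\epsilon)\to0$ as $\epsilon\to0$. Hence $\limsup_n\EE|R_j(0)-h_j|\le2\omega(\epsilon)$ for every $\epsilon>0$, which proves the second limit. The third follows by taking expectations in
\[
\frac1{n(\gamma_j-\gamma_{j+1})}\le\frac1{n\epsilon}+R_j(0)-R_j(\epsilon)
\]
and letting $n\to\infty$, then $\epsilon\to0$.
\end{proof}

\section{The deletion lemma}\label{app:del}
\begin{proof}[Proof of Lemma \ref{lem:del}]
Under Haar measure, the law of $Q'$ is invariant under orthogonal conjugation. We may thus write $Q'=\sum_{i\le k}y_iw_iw_i^\top$, where $(w_i)$ is a uniform orthonormal family in $\RR^{N-1}$ independent of $y$. Since $\Tr Q$ is fixed, the weight defining $\nu(v,t)$ is proportional to
\begin{equation}\label{eq:weight}
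\exp\big(-\tfrac12\Tr(DQ')\big),\qquad D=\diag(t_1-t_2,\dots,t_1-t_N).
\end{equation}
Given $y$, the term $t_1\Tr Q'$ is constant. This proves (i).

For (ii) we may assume $v_1>\dots>v_k>0$. The general case follows by Fatou's lemma, because for each $O$ both the normalized weight and $y_l-\Phi_h(v)_l$ are continuous in $v$.

\emph{Step 1: the conditional density of $y_l$.} We recall the Dixon--Anderson computation. Cramer's rule for the $(1,1)$ entry of $(x-Q)^{-1}$ reads
\[
\sum_{j=1}^{k+1}\frac{q_j}{x-v_j}=\frac{\prod_{i\le k}(x-y_i)}{\prod_{j\le k+1}(x-v_j)},
\]
where $q_j=O_{1j}^2$ for $j\le k$ and $q_{k+1}=1-\sum_{j\le k}q_j$. Under Haar measure, $q$ is Dirichlet with parameters $(\frac12,\dots,\frac12,\frac{N-k}2)$. Taking residues shows that $q_j$ is a constant times $\prod_i|v_j-y_i|$, and that the open simplex corresponds bijectively to the box $\prod_i(v_{i+1},v_i)$. Since $q$ is affine in the coefficients of $\prod_i(x-y_i)$, the Jacobian is a constant times the Vandermonde determinant of $y$. So under Haar measure the density of $y$ on this box is proportional to
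\[
\prod_{i<j}(y_i-y_j)\prod_{i\le k}\Big(y_i^{(N-k)/2-1}\prod_{j\le k}|y_i-v_j|^{-1/2}\Big).
\]

Now include the weight \eqref{eq:weight} and condition on $(y_i,w_i)_{i\ne l}$. The vector $w_l$ ranges over the unit sphere of $V=\{w_i:i\ne l\}^\perp$, a space of dimension $N-k$. Integrating it out shows that $y_l$ has density proportional to $p\rho$ on $I=(v_{l+1},v_l)$, where
\[
p(x)=\prod_{i\ne l}|x-y_i|\prod_{j\le k}|x-v_j|^{-1/2},\qquad
\rho(x)\propto x^{(N-k)/2-1}\int_{w\in V,\,|w|=1}\exp\big(-\tfrac x2w^\top Dw\big)\,\mathrm dw .
\]
By polar coordinates, $\rho$ is the density of $|z|^2$ for $z\sim\mathcal N(0,\Sigma)$ on $V$, where $\Sigma^{-1}$ is the compression of $D$ to $V$. As $V$ has codimension $k-1$, Cauchy interlacing gives
\begin{equation}\label{eq:sigma}
\|\Sigma\|\le\eta,\qquad h-(k-1)\eta\le\Tr\Sigma\le h .
\end{equation}

\emph{Step 2: $\rho$ is sharply peaked near $h$.} We use the usual divergence formula for the derivative of a density. Let $\phi$ be the density of $z$. The vector field $\phi(z)\,\Sigma z/(2z^\top\Sigma z)$ has radial component $\phi(z)/(2|z|)$, so its flux through the sphere $|z|^2=x$ is $\rho(x)$. The divergence theorem on spherical shells gives
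\[
\frac{\rho'(x)}{\rho(x)}=\EE\bigg[\frac{\Tr\Sigma-x-2\,(z^\top\Sigma^2z)/(z^\top\Sigma z)}{2\,z^\top\Sigma z}\ \bigg|\ |z|^2=x\bigg].
\]
By \eqref{eq:sigma} and $(k+1)\eta\le\epsilon$, the numerator lies in $[h-x-\epsilon,\,h-x]$. For $x\le B$ the denominator lies in $(0,2B\eta]$. Hence, on $(0,B]$,
\begin{equation}\label{eq:peak}
\rho'\ge0\ \text{ if }x\le h-\epsilon,\qquad \rho'\le0\ \text{ if }x\ge h+\epsilon,\qquad \Big|\frac{\rho'}\rho\Big|\ge\frac\epsilon{2B\eta}\ \text{ if }|x-h|\ge2\epsilon .
\end{equation}

\emph{Step 3: $p$ cannot move the peak.} No $y_i$ with $i\ne l$ lies in $I$. So $p(x)\ge\epsilon^{k-1}B^{-k/2}$ whenever $x\in I$ is at distance at least $\epsilon$ from both ends of $I$.

For an upper bound, multiply $p(x)$ by $(B/|x-v_{k+1}|)^{1/2}\ge1$. Pair $y_i$ with $v_i$ for $i<l$, and with $v_{i+1}$ for $i>l$. Each $y_i$ lies between $x$ and its partner, so each pair contributes at most $\sqrt B$. Thus
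\[
\int_Ip\le B^{k/2}\int_I\frac{\mathrm dx}{\sqrt{(v_l-x)(x-v_{l+1})}}=\pi B^{k/2}.
\]

Let $x_0=\Phi_h(v)_l$, the point of $[v_{l+1},v_l]$ nearest to $h$. The event $y_l>x_0+3\epsilon$ is empty unless $x_0+3\epsilon<v_l$. In that case $x_0\ge h$, and $J=[x_0+\epsilon,x_0+2\epsilon]$ is at distance at least $\epsilon$ from both ends of $I$. By \eqref{eq:peak}, the conditional probability of the event is at most
\[
\frac{\rho(x_0+3\epsilon)\int_Ip}{\rho(x_0+2\epsilon)\int_Jp}\le\pi\,(B/\epsilon)^k\exp\Big(-\frac{\epsilon^2}{2B\eta}\Big).
\]
Likewise, the event $y_l<x_0-3\epsilon$ is empty unless $x_0-3\epsilon>v_{l+1}$. Then $x_0\le h$, and $J=[x_0-2\epsilon,x_0-\epsilon]$ gives the same bound. Adding the two bounds and averaging over the conditioning proves (ii).
\end{proof}

\end{document}
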